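# Which Divergences Make Adversarial Imitation Learning Horizon-free? A Data-processing Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial imitation learning (AIL) fits a policy by minimizing a divergence between its state-action distribution and that of the demonstrations. Xu, Li, Yu and Luo proved that with the total variation (TV) distance, one demonstration gives an imitation gap of at most 1 on MDPs with reachable bad absorbing states (RBAS), for every horizon $H$. They suggested that the choice of divergence is immaterial. We ask which divergences have this guarantee, and show that the answer is governed by a data processing inequality. Convex divergences that satisfy it are horizon-free. In particular, GAIL has gap at most $\min\{1,|\mathcal S|/(eN)\}$ with $N$ demonstrations and $|\mathcal S|$ states. A single violation on the expert's action forces a worst-case gap linear in $H$. On that action, TV is therefore the only norm that can be horizon-free for all $N$, and every other norm has worst-case gap of order $H/\sqrt N$. We also classify feature matching on each fixed RBAS MDP with one bad state. Its gap is bounded, of order $\sqrt{H/N}$, or of order $H/\sqrt N$, according to an explicit criterion, and we find the limit law in the middle case. With one-hot features, the gap is bounded exactly when the expert's stationary distribution is uniform.

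## 1 Introduction

Imitation learning seeks a good policy from expert trajectories, without access to rewards. Behavioral cloning (BC) copies the demonstrated actions, and its errors compound over time. Adversarial imitation learning (AIL) matches state-action distributions, and its variants differ in how they measure the mismatch. GAIL uses the Jensen–Shannon (JS) divergence (Ho and Ermon, 2016). FEM uses the $\ell_2$ norm (Abbeel and Ng, 2004) and GTAL the $\ell_\infty$ norm (Syed and Schapire, 2007). Other methods use the maximum mean discrepancy (MMD; Kim and Park, 2018) or the Wasserstein distance (Dadashi et al., 2021).

Xu et al. (2022) explained why AIL can succeed with one trajectory on a long task. They modeled locomotion by RBAS MDPs, in which a wrong action causes an irreversible fall, and proved that TV-AIL has imitation gap $O(\min\{1,\sqrt{|\mathcal S|/N}\})$ on this class. They also argued that TV plays no special role. Their reasons were the equivalence of norms in finite dimension, Pinsker's inequality, and an experiment in which the gaps of FEM, GTAL and GAIL stay flat as $H$ grows.

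Equivalent losses, however, can have different minimizers. In the small sample regime the optimal loss is itself of order $H$, so knowing it up to a constant factor says nothing about a gap of order 1. This leaves a basic question: *which divergences make AIL horizon-free, and how fast does the gap grow for the others?*

### 1.1 Our Contribution

We show that the suggestion of Xu et al. holds for GAIL and fails for the norm-based methods.

**Theorem 1 (Informal Statement of Theorems 3–5).** *A convex divergence is horizon-free on RBAS MDPs if it satisfies a data processing inequality. If the inequality fails on the expert's action, the worst-case gap is linear in $H$. Among norms, only multiples of TV satisfy it for all $N$.*

| Loss | Worst-case gap on RBAS MDPs | Source |
|---|---|---|
| TV | $O(\min\{1,\sqrt{\lvert\mathcal S\rvert/N}\})$ | Xu et al. (2022) |
| JS (GAIL), squared Hellinger, forward KL | $\le\min\{1,\lvert\mathcal S\rvert/(eN)\}$ | Theorem 3 |
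| $\ell_2$ (FEM) | $\Theta(H\min\{1,\sqrt{\lvert\mathcal S\rvert/N}\})$ | Proposition 1 |
| MMD, Wasserstein | $\Theta(H/\sqrt N)$ | Theorem 5 |
| Stagewise $\ell_\infty$ | $\le1$ if $N=1$; $\Theta(H/\sqrt N)$ if $N\ge2$ | Theorems 3 and 5 |

The last two rows concern large $H$ under the conditions of Remark 2, with constants depending on the norm. All lower bounds hold for every minimizer, so no tie-breaking rule avoids them.

The worst-case instances depend on $H$. Our second result fixes the MDP.

**Theorem 2 (Informal Statement of Theorem 6).** *On a fixed RBAS MDP with one bad state, the gap of feature matching is $O(1)$, $\Theta(\sqrt{H/N})$ or $\Theta(H/\sqrt N)$. With one-hot features, it is bounded if the expert's stationary distribution is uniform, and grows like $\sqrt H$ otherwise.*

This also accounts for the flat gaps reported for FEM (Remark 4).

Sections 2 and 3 cover earlier work and notation. Section 4 gives the characterization and Section 5 the classification on fixed MDPs. Proofs are in the appendix.

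## 2 Related Work

The closest work is Xu et al. (2022) and its precursor, Xu et al. (2021). The RBAS class and the exact recovery theorem for TV are theirs. They also prove a lower bound of order $H\min\{1,\sqrt{|\mathcal S|/N}\}$ for TV-AIL, outside the RBAS class and under random tie-breaking. Swamy et al. (2022) show that empirical moment matching can lose $H/\sqrt N$ on general MDPs by fitting sampling noise. Our lower bounds also exploit sampling noise, but they hold inside the class on which TV-AIL is horizon-free, and so separate divergences from one another.

Rajaraman et al. (2020, 2021) study minimax rates over all tabular MDPs. The bounds of Foster et al. (2024) for log-loss BC scale with the range of the return, which is $H$ here. Zhou et al. (2026) obtain fast statistical rates for regularized AIL. Ghasemipour et al. (2019) and Ke et al. (2020) compare divergences through mode seeking and mode covering, and Xu et al. (2020) give upper bounds with the same horizon dependence for several divergences. We know of no earlier characterization of horizon-free divergences, or of a $\sqrt H$ law for AIL on a fixed MDP.

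The special position of TV among metrics is classical. See Morozova and Chentsov (1991) for metrics contracted by Markov kernels, and Khosravifard et al. (2007) and Sriperumbudur et al. (2009) for the $f$-divergences that are metrics or integral probability metrics. Lemma 3 is an elementary finite-sample variant of these facts; our contribution is its connection to the imitation gap. The analysis in Section 5 is guided by the partial-sum description of isotonic regression (Barlow et al., 1972).

## 3 Preliminary

### 3.1 Imitation Learning on RBAS MDPs

We consider episodic MDPs with horizon $H$, known transitions $P_h$ and initial distribution $\rho$. The state and action spaces are finite, with $|\mathcal S|\ge3$ and $|\mathcal A|\ge2$. Put $\mathcal X=\mathcal S\times\mathcal A$. Policies are randomized and time-dependent, and $d_h^\pi\in\Delta(\mathcal X)$ is the law of $(s_h,a_h)$ under $\pi$. Its state marginal is $d_h^\pi(s)$.

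**Assumption 1 (RBAS MDPs; Xu et al., 2022).** The states are partitioned into a good set $G$ and a bad set $B$.

- No action leads out of $B$.
- The distributions $\rho$ and $P_h(\cdot|s,a^1)$, for $s\in G$, have support exactly $G$.
- $P_h(B|s,a)=1$ whenever $s\in G$ and $a\ne a^1$.

The expert $\pi^E$ always plays $a^1$, and we write $d_h^E=d_h^{\pi^E}$. The learner receives $N$ independent expert trajectories, whose empirical distribution at step $h$ is $\widehat d_h$.

A trajectory remains in $G$ only by following the expert. Hence every policy satisfies
$$d_h^\pi(s,a^1)\le d_h^\pi(s)\le d_h^E(s),\qquad s\in G.\tag{1}$$
We define the imitation gap by
$$\operatorname{Gap}(\pi)=\sum_{h=1}^H\bigl(1-d_h^\pi(G\times\{a^1\})\bigr)=\frac12\sum_{h=1}^H\|d_h^\pi-d_h^E\|_1.\tag{2}$$
This is the value difference $V(\pi^E)-V(\pi)$ for the reward $\mathbb I\{s\in G,a=a^1\}$. It bounds the value difference for every other reward in $[0,1]$.

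### 3.2 Adversarial Imitation Learning

A *divergence* is a map $D:\Delta(\mathcal X)^2\to[0,\infty]$ that is convex and continuous in its first argument and satisfies:

- $D(q,q)=0$;
- $D(p,q)>0$ if the state marginals of $p$ and $q$ differ;
- $D(p,q)<\infty$ if $\operatorname{supp}q\subseteq\operatorname{supp}p$.

It is *finite* if it never equals $\infty$, and *state-only* if it depends only on state marginals. The method $D$-AIL returns an arbitrary minimizer $\widehat\pi$ of
$$L(\pi)=\sum_{h=1}^HD(d_h^\pi,\widehat d_h).$$

One family of examples is
$$D_f(p,q)=\sum_{x:q(x)>0}q(x)f\!\left(\frac{p(x)}{q(x)}\right)+f'(\infty)\,p(\{q=0\}),$$
where $f$ is convex, strictly convex at $1$, $f(1)=0$, and $f'(\infty)=\lim_{t\to\infty}f(t)/t$ is finite. It includes TV, JS, squared Hellinger and the forward KL divergence $\mathrm{KL}(q,p)$.

We identify $p\in\Delta(\mathcal S)$ with $p\otimes\delta_{a^1}\in\Delta(\mathcal X)$, and likewise for signed vectors. This restricts any divergence to $\Delta(\mathcal S)$. We write $\Delta_N$ for the distributions whose entries are multiples of $1/N$.

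## 4 A Characterization of Horizon-free Divergences

### 4.1 The Merging Inequality

Let $p^{x\to y}=p+p(x)(\delta_y-\delta_x)$ be the result of moving all the mass at $x$ to $y$.

**Definition 1.** For $\mathcal Y\in\{\mathcal S,\mathcal X\}$, a divergence satisfies the *merging inequality* $\mathsf M_N(\mathcal Y)$ if
$$D(p^{x\to y},q)\le D(p,q)$$
for all $p\in\Delta(\mathcal Y)$, $q\in\Delta_N(\mathcal Y)$ and distinct $x,y\in\mathcal Y$ with $q(x)=0$.

Since $q^{x\to y}=q$, this is the data processing inequality for the map that sends $x$ to $y$ and fixes all other points.

### 4.2 Main Results

**Theorem 3 (Merging Implies a Horizon-free Gap).** *Suppose that $D$ satisfies $\mathsf M_N(\mathcal X)$, or is state-only and satisfies $\mathsf M_N(\mathcal S)$. On every RBAS MDP, almost surely,*
$$\widehat\pi_h(a^1|s)=1\qquad\text{for all }s\in G,\ h\le H-1,$$
*and so $\operatorname{Gap}(\widehat\pi)\le1$. This covers every $D_f$. If $f$ is strictly convex, then*
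$$\mathbb E\operatorname{Gap}(\widehat\pi)\le\min\left\{1,\frac{|\mathcal S|}{eN}\right\}.$$

**Remark 1.** Xu et al. (2022) reach the rate $|\mathcal S|/N$ by replacing the last step of TV-AIL with BC. GAIL attains it without modification.

**Theorem 4 (Any Violation Implies a Linear Gap).** *Suppose that a finite divergence $D$ violates $\mathsf M_N(\mathcal S)$. There are $c,H_0>0$, depending on $D$ and $N$, such that for each $H\ge H_0$ some time-homogeneous RBAS MDP with one bad state has $\mathbb E\operatorname{Gap}(\widehat\pi)\ge cH$, for every choice of minimizer.*

Call a family of divergences, one for each finite alphabet, *label-free* if it is invariant under relabeling and under adding points of zero mass. The $f$-divergences and the $\ell_p$ distances are examples. A violation of merging on any alphabet is then a violation on some state space. Theorems 3 and 4 therefore give an exact criterion.

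**Corollary 1.** *Fix $N$. For a finite state-only divergence, or a label-free family of finite divergences, the worst-case expected gap over RBAS MDPs is at most $1$ if the merging inequality holds, and is $\Theta(H)$ otherwise.*

We next consider norms, which include the integral probability metrics. Let $\|\cdot\|$ be a seminorm on the zero-sum vectors of $\mathbb R^{\mathcal X}$ that is positive on vectors with nonzero state marginal. Let $\mathcal C_N$ be the set of zero-sum vectors in $\mathbb R^{\mathcal S}$ with at most $N$ negative coordinates. These are exactly the nonnegative multiples of residuals $p-q$ with $p\in\Delta(\mathcal S)$ and $q\in\Delta_N(\mathcal S)$.

**Theorem 5 (TV Is the Only Horizon-free Norm).** *Let $D(p,q)=\|p-q\|^r$ with $r\ge1$. Suppose that the restriction of $\|\cdot\|$ to zero-sum vectors in $\mathbb R^{\mathcal S}$ is not a multiple of $\|\cdot\|_1$. Let $N_0$ be the least $N$ for which the two are not proportional on $\mathcal C_N$. Then $N_0\le|\mathcal S|/2$. Moreover, for all $N\ge N_0$, all $H\ge H_0$ and every choice of minimizer,*
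$$c\,\frac H{\sqrt N}\le\sup_{\text{RBAS MDPs}}\mathbb E\operatorname{Gap}(\widehat\pi)\le1+C\frac H{\sqrt N}.$$
*The positive constants $c,C,H_0$ depend only on $D$.*

**Remark 2.** The threshold $N_0$ is easy to find in common cases.

- For a Wasserstein-1 distance, $N_0=1$ unless all the points $(s,a^1)$ are equidistant.
- For a strictly convex norm, $N_0=1$, since $\delta_1-\delta_3$, $\delta_2-\delta_3$ and their midpoint cannot have equal norms. This covers $\ell_2$ and every MMD with a strictly positive definite kernel.
- For $\ell_\infty$ with $|\mathcal S|\ge4$, $N_0=2$. Indeed $\|p-\delta_x\|_\infty=\frac12\|p-\delta_x\|_1$, while the vector $(1,1,-1,-1)$ breaks proportionality. This loss is horizon-free with one demonstration and has a linear worst-case gap with two.

For FEM we also determine the dependence on the number of states.

**Proposition 1.** *Let $D(p,q)=\|p-q\|_2^2$ and $|\mathcal S|\ge4$. For all $H,N\ge1$ and every choice of minimizer,*
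$$\sup_{\text{RBAS MDPs}}\mathbb E\operatorname{Gap}(\widehat\pi)=\Theta\left(H\min\left\{1,\sqrt{|\mathcal S|/N}\right\}\right),$$
*with universal constants.*

Thus, throughout the small sample regime $N\le|\mathcal S|$, FEM can lose a constant fraction of the return on an instance where TV-AIL and GAIL lose at most 1.

### 4.3 Toward A Data-processing Analysis

By (1), one can turn $d_h^\pi$ into $d_h^E$ by moving mass only out of pairs that never occur in the data. Under the merging inequality, the expert therefore minimizes every stage loss simultaneously. Convexity makes the comparison strict one step after a mistake. No induction over stages is needed.

If merging fails, then for some sample it is better to park surplus mass on an undemonstrated state than to leave it where the expert puts it. We make that state bad and let the expert's chain move slowly, so that the same surplus persists throughout the episode. Falling at the first step then lowers the loss at every later step.

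## 5 Beyond The Worst Case: Feature Matching on A Fixed MDP

The instances above mix slowly, and their bad state is chosen after the divergence. We now remove both features.

Fix a time-homogeneous RBAS MDP with $B=\{b\}$. Let $P$ be the expert's transition matrix on $G$ and $\mu$ its stationary distribution. Let $\phi$ map $\mathcal X$ to a Euclidean space, and extend it linearly to measures. Feature matching minimizes
$$L(\pi)=\sum_{h=1}^H\|\phi(d_h^\pi)-\phi(\widehat d_h)\|_2^2.\tag{3}$$
This is FEM with time-indexed features, and it includes the squared MMD for any kernel. Define
$$\psi(x)=\phi(x)-\phi(\mu),\qquad U=\operatorname{conv}\{\psi(b,a):a\in\mathcal A\},$$
$$\kappa=\min_{u\in U}\|u\|_2^2,\qquad\Lambda=\max_x\|\psi(x)\|_2.$$
We assume $\kappa>0$, meaning that a fallen agent cannot reproduce the expert's mean features. The growth of the gap is decided by the functions
$$g_a(s)=\langle\psi(b,a),\psi(s,a^1)\rangle,\qquad s\in G.$$
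Each has mean zero under $\mu$.

**Theorem 6 (Three Growth Rates).** *Fix the MDP, the features and $N$, and let $H\to\infty$. Let $\widehat\pi$ be any minimizer of (3).*

1. *If every $g_a$ is zero, then $\operatorname{Gap}(\widehat\pi)=O(1)$, uniformly over datasets.*
2. *If all $g_a$ equal one function $g\ne0$, then $\sigma^2=\mu(g^2)+2\sum_{t\ge1}\mu(g\,P^tg)$ is positive. With $Z$ standard normal,*
$$\sqrt{\frac NH}\,\operatorname{Gap}(\widehat\pi)\ \longrightarrow\ \frac\sigma\kappa|Z|$$
*in distribution, and the expectations converge too.*
3. *If the $g_a$ are not all equal, let $\nu_N=\mathbb E\max_a\frac1N\sum_{i=1}^Ng_a(S_i)$, where the $S_i$ are independent with law $\mu$. Then $\nu_N=\Theta(N^{-1/2})$ and*
$$\frac{\nu_N}{2\Lambda^2}\le\liminf_H\frac{\mathbb E\operatorname{Gap}(\widehat\pi)}H\le\limsup_H\frac{\mathbb E\operatorname{Gap}(\widehat\pi)}H\le\frac{\nu_N}\kappa.$$

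**Remark 3 (One-hot Features).** Here $g_a(s)=\|\mu\|_2^2-\mu(s)$ and $\kappa=\|\mu\|_2^2+1/|\mathcal A|$. The gap is bounded if $\mu$ is uniform and grows like $\sqrt H$ otherwise. For example, take two actions and two good states, and let the expert action redraw the state from $\mu=(3/4,1/4)$. Then $\sigma/\kappa=\sqrt3/9$, and the expected gap is asymptotically about $0.154\sqrt{H/N}$.

**Remark 4 (The Earlier Experiment).** The RBAS experiment of Xu et al. (2022) starts uniformly on 19 good states. For $N=1$ and $H=100$, it reports a cumulative $\ell_1$ estimation error of $189.47\pm0.00$. This matches $2H(1-1/19)$, the value when the expert's distribution stays uniform. The experiment thus appears to lie in the only case where one-hot feature matching has a bounded gap. It also uses $N=1$, where the $\ell_\infty$ stage loss is proportional to TV.

**Remark 5 (Gaussian Kernels).** For a product kernel $\mathsf k_{\mathcal S}\mathsf k_{\mathcal A}$,
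$$g_a(s)-g_{a'}(s)=\bigl(\mathsf k_{\mathcal A}(a,a^1)-\mathsf k_{\mathcal A}(a',a^1)\bigr)\bigl(\mathsf k_{\mathcal S}(b,s)-\mu(\mathsf k_{\mathcal S}(b,\cdot))\bigr).$$
A Gaussian kernel on distinct state-action vectors therefore gives a linear gap unless $b$ is equidistant from all good states. The fallen agent chooses its actions to track the noise in the demonstrations. Giving the absorbing state a single representation, in the spirit of Kostrikov et al. (2019), excludes case 3 but not case 2.

Theorem 6 follows from deterministic bounds. Put
$$\xi_h=\max_a\langle\psi(b,a),\psi(\widehat d_h)\rangle,\qquad M(t)=\max_{1\le j\le H+1}\sum_{h=j}^H(\xi_h-t).$$

**Proposition 2.** *There is a constant $C$, depending only on $P$ and $\phi$, such that the following hold for every $H$, $N$, dataset and minimizer of (3).*

*(a) $\kappa\operatorname{Gap}(\widehat\pi)\le M(0)+C$.*

*(b) If all $g_a$ are equal, then $\kappa\operatorname{Gap}(\widehat\pi)\ge M(0)-M(\kappa/2)-C$.*

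*(c) For $0<\nu\le\Lambda^2$,*
$$\nu\operatorname{Gap}(\widehat\pi)\ge\frac\nu{\Lambda^2}\sum_h\xi_h-\frac{H\nu^2}{2\Lambda^2}-M(\nu)-C.$$

In case 2, $M(\kappa/2)$ has bounded expectation. Up to an error of bounded mean, the gap is then $1/\kappa$ times the maximum of a centered walk read backward along the demonstrations.

## 6 Conclusion

The horizon-free behavior of AIL on RBAS MDPs is explained by data processing. It is shared by $f$-divergences, singles out TV among norms, and typically fails for feature matching even on a fixed, rapidly mixing MDP.

Our results concern exact minimizers of time-indexed losses with known transitions. They do not address the implicit regularization of neural discriminators. Extending Theorem 6 to several bad states, where the fallen agent faces a control problem of its own, remains open.

## A Proof of Results in Section 4

### A.1 Proof of Theorem 3

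**Lemma 1.** *Assume $\mathsf M_N(\mathcal Y)$. Let $q\in\Delta_N(\mathcal Y)$, and let $p,p'\in\Delta(\mathcal Y)$ satisfy $p\le p'$ on $\operatorname{supp}q$. Then $D(p',q)\le D(p,q)$. The inequality is strict if $p<p'$ at every point of $\operatorname{supp}q$ and $0<D(p,q)<\infty$.*

*Proof.* Every $x$ with $p(x)>p'(x)$ has $q(x)=0$. We can pass from $p$ to $p'$ by finitely many transfers of mass out of such points. Each transfer produces a convex combination of the current distribution and one of its merges, so it does not increase the divergence.

Under the additional hypotheses, $(1-\varepsilon)p+\varepsilon q\le p'$ on $\operatorname{supp}q$ for small $\varepsilon>0$. The first part and convexity give
$$D(p',q)\le D((1-\varepsilon)p+\varepsilon q,q)\le(1-\varepsilon)D(p,q)<D(p,q).\qquad\square$$

*Proof of Theorem 3.* We apply Lemma 1 to state-action distributions, or to state marginals in the state-only case. By (1),
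$$D(d_h^E,\widehat d_h)\le D(d_h^\pi,\widehat d_h)\qquad\text{for all }\pi,h.\tag{4}$$
The left side is finite, so $\widehat\pi$ attains equality at every step.

Suppose that $j\le H-1$ is the first step at which $\widehat\pi_j(a^1|s)<1$ for some $s\in G$. Then $d_j^{\widehat\pi}(s)=d_j^E(s)>0$. Since $P_j(\cdot|s,a^1)$ has support $G$, we have $d_{j+1}^{\widehat\pi}(s')<d_{j+1}^E(s')$ for every $s'\in G$. Also, $d_{j+1}^{\widehat\pi}$ gives positive mass to $B$, so its stage loss is positive. Lemma 1 makes (4) strict at step $j+1$, a contradiction. Thus only the last term of (2) can be nonzero.

For $D_f$, subtracting $f'(\infty)(t-1)$ from $f(t)$ leaves the divergence unchanged. We may therefore assume $f'(\infty)=0$. Then $f$ is nonincreasing, which gives the merging inequality.

If $f$ is strictly convex, it is now strictly decreasing. Equality in (4) at step $H$ forces $d_H^{\widehat\pi}=d_H^E$ on $\operatorname{supp}\widehat d_H$. The gap is then at most the expert mass of the states unseen at step $H$, whose expectation is
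$$\sum_sd_H^E(s)\bigl(1-d_H^E(s)\bigr)^N\le\frac{|\mathcal S|}{eN}.\qquad\square$$

### A.2 A Family of Slowly Moving Instances

Let $p\in\Delta(G)$ have full support, let $\beta\in\Delta(B)$, and let $0<\eta\le1/(2NH)$. The RBAS MDP $\mathcal M(p,\beta,\eta)$ starts from $p$. At a good state, $a^1$ redraws the state from $p$ with probability $\eta$ and otherwise leaves it unchanged. Every other action moves to a state drawn from $\beta$. Each bad state is absorbing.

For a vector $0\le k\le p$ of total mass $|k|$, define a policy $\pi^k$ as follows. At step 1 it plays $a^2$ in state $s$ with probability $k(s)/p(s)$. In all other cases it plays $a^1$.

**Lemma 2.** *In $\mathcal M(p,\beta,\eta)$, $d_h^E=p$ for every $h$. There is an event $F$, independent of $\widehat d_1$ and of probability at least $1/2$, on which $\widehat d_h=\widehat d_1$ for every $h$. Moreover,*
$$d_1^{\pi^k}=p-k+k\otimes\delta_{a^2},\qquad\bigl\|d_h^{\pi^k}-(p-k+|k|\beta)\bigr\|_1\le2\eta H\quad(h\ge2).$$

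*Proof.* The distribution $p$ is stationary. Let $F$ be the event that no demonstration has a redraw. It is independent of the initial states and has probability at least $1-NH\eta$. For $h\ge2$, the bad part of $d_h^{\pi^k}$ is $|k|\beta$, and its good part is
$$(1-\eta)^{h-1}(p-k)+\bigl(1-(1-\eta)^{h-1}\bigr)(1-|k|)p.\qquad\square$$

In each application, $\eta$ is chosen last and may depend on $H$ and $N$.

### A.3 Proof of Theorem 4

*Proof.* Choose $\widetilde p\in\Delta(\mathcal S)$, $q\in\Delta_N(\mathcal S)$ and $b\ne s$ with $q(b)=0$ and
$$\gamma=D(\widetilde p^{\,b\to s},q)-D(\widetilde p,q)>0.$$
By continuity, we may assume that $\widetilde p$ has full support. Set $G=\mathcal S\setminus\{b\}$, $p=\widetilde p^{\,b\to s}$ and $k=\widetilde p(b)\delta_s$. Then $k\le p$ and $p-k+|k|\delta_b=\widetilde p$.

In $\mathcal M(p,\delta_b,\eta)$, the event $F\cap\{\widehat d_1=q\}$ has probability bounded below independently of $H$. We work on this event. For small $\eta$, the policy $\pi^k$ improves on the expert's stage loss by at least $3\gamma/4$ at every $h\ge2$. Its first-stage loss is bounded. Thus, for large $H$,
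$$L(\pi^E)-L(\widehat\pi)\ge L(\pi^E)-L(\pi^k)\ge H\gamma/2.$$

Continuity and nonnegativity of $D$ give a constant $C$ with
$$D(p,q)-D(d,q)\le\gamma/4+C\|d-p\|_1\qquad\text{for all }d\in\Delta(\mathcal X).$$
Summing over stages and using (2) gives $H\gamma/2\le H\gamma/4+2C\operatorname{Gap}(\widehat\pi)$. The gap is nonnegative off the event, so the claim follows. $\square$

### A.4 Proof of Theorem 5

**Lemma 3.** *If $\|p-q\|^r$ satisfies $\mathsf M_N(\mathcal S)$, then $\|v\|=c\|v\|_1$ on $\mathcal C_N$ for some $c>0$.*

*Proof.* Let $0\ne v\in\mathcal C_N$. Choose $q\in\Delta_N(\mathcal S)$ with support exactly $\{v<0\}$. Then $q+\varepsilon v$ is a distribution for small $\varepsilon>0$. Merging and homogeneity give
$$\|v^{x\to y}\|\le\|v\|\qquad\text{whenever }v(x)\ge0.\tag{5}$$

Apply (5) to $\delta_x-\delta_z$. It gives $\|\delta_y-\delta_z\|\le\|\delta_x-\delta_z\|$ for all distinct $x,y,z$. Hence all differences of two distinct point masses have the same norm, say $2c$. Any zero-sum $v$ is a nonnegative combination of such differences with total weight $\|v\|_1/2$. Therefore $\|v\|\le c\|v\|_1$.

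Conversely, use (5) to merge the positive coordinates of $v$ into one. The negative of the resulting vector lies in $\mathcal C_1$, so its positive coordinates can also be merged into one. We end with $\frac12\|v\|_1(\delta_z-\delta_x)$ for some $z\ne x$, and the norm has not increased. Thus $\|v\|\ge c\|v\|_1$. $\square$

*Proof of Theorem 5.* For every zero-sum $v$, either $v$ or $-v$ has at most $|\mathcal S|/2$ negative coordinates. This gives $N_0\le|\mathcal S|/2$.

**Lower bound.** By Lemma 3, merging fails for every $N\ge N_0$. In particular, there are a zero-sum vector $w$ and states $b\ne s$ with $t=w(b)>0$ and $\|w^{b\to s}\|>\|w\|$. Put $G=\mathcal S\setminus\{b\}$. By continuity, there are $\gamma>0$ and a bounded open neighborhood $O$ of $w^{b\to s}$ in the zero-sum subspace of $\mathbb R^G$ such that
$$\|v\|^r-\|v+t(\delta_b-\delta_s)\|^r\ge\gamma\qquad(v\in O).$$

Consider $\mathcal M(p,\delta_b,\eta)$ with $p$ uniform on $G$. The vector $\sqrt N(p-\widehat d_1)$ converges in law to a Gaussian with full support on that subspace. Hence there is $N_1$ such that, for $N\ge N_1$, it lies in $O$ with probability bounded below, and $k=tN^{-1/2}\delta_s\le p$.

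Work on the intersection of this event with $F$. The first-stage loss of $\pi^k$ is at most $CN^{-r/2}$. For small $\eta$, every later stage improves on the expert by at least $\frac34\gamma N^{-r/2}$. Consequently,
$$L(\pi^E)-L(\widehat\pi)\ge\tfrac12H\gamma N^{-r/2}$$
once $H$ exceeds a constant independent of $N$. On the other hand, convexity of $x\mapsto x^r$ and boundedness of $O$ give, for every $d$,
$$\|p-\widehat d_1\|^r-\|d-\widehat d_1\|^r\le r\|p-\widehat d_1\|^{r-1}\|d-p\|\le CN^{-(r-1)/2}\|d-p\|_1.$$
Summing over stages yields $\operatorname{Gap}(\widehat\pi)\ge cH/\sqrt N$ on the event. Theorem 4 covers the finitely many $N$ with $N_0\le N<N_1$.

**Upper bound.** The seminorm vanishes only on vectors with zero state marginal. In finite dimension it therefore dominates a multiple of the $\ell_1$ norm of that marginal. Since $\widehat d_h$ gives no mass to $B$,
$$\operatorname{Gap}(\widehat\pi)\le1+\sum_hd_h^{\widehat\pi}(B)\le1+C\sum_h\|d_h^{\widehat\pi}-\widehat d_h\|\le1+CH^{1-1/r}L(\pi^E)^{1/r}.$$
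The last step uses Hölder's inequality and optimality. Hoeffding's inequality in each coordinate gives $\mathbb EL(\pi^E)\le CHN^{-r/2}$. Jensen's inequality finishes the proof. $\square$

### A.5 Proof of Proposition 1

We use the following consequence of Hölder's inequality here and in Appendix B:
$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}.\tag{6}$$

*Proof.* For the upper bound, Cauchy–Schwarz and optimality give
$$\operatorname{Gap}(\widehat\pi)=\sum_h\sum_{s\in G}\bigl(\widehat d_h(s,a^1)-d_h^{\widehat\pi}(s,a^1)\bigr)\le\sqrt{H|\mathcal S|\,L(\pi^E)}.$$
We have $\mathbb EL(\pi^E)\le H/N$, and the gap never exceeds $H$.

For the lower bound, use $\mathcal M(p,\beta,\eta)$ with $n=\lfloor|\mathcal S|/2\rfloor$ good states and with $p,\beta$ uniform. Put $v=p-\widehat d_1$ and $k=v_+/2\le p$. Since $|B|\ge n$, we have $\||k|\beta\|_2^2\le\|k\|_2^2$. Also,
$$\|v\|_2^2-\|v-k\|_2^2-\|k\|_2^2=\tfrac12\|v_+\|_2^2.$$
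By Lemma 2, on $F$,
$$L(\pi^E)-L(\widehat\pi)\ge\tfrac12H\|v_+\|_2^2-4\eta H^2.\tag{7}$$

Let $\lambda_h(s)=p(s)-d_h^{\widehat\pi}(s,a^1)\ge0$ for $s\in G$. These numbers sum to the gap. Drop the loss on all other pairs and complete the square. For any $\theta>0$, on $F$,
$$\begin{aligned}L(\pi^E)-L(\widehat\pi)&\le\sum_{h,s}\bigl(2v(s)\lambda_h(s)-\lambda_h(s)^2\bigr)\\&\le2\theta\operatorname{Gap}(\widehat\pi)+H\sum_s(v(s)-\theta)_+^2\\&\le2\theta\operatorname{Gap}(\widehat\pi)+\frac H{16\theta^2}\sum_sv_+(s)^4.\end{aligned}\tag{8}$$

Set $\alpha=\min\{1/n,1/\sqrt{nN}\}$. We claim that
$$\mathbb Ev_+(s)^2\ge\alpha^2/128,\qquad\mathbb Ev_+(s)^4\le4\alpha^4.$$
If $N\le n$, then $v_+(s)\le\alpha$, with equality with probability $(1-1/n)^N\ge1/4$. If $N>n$, the binomial moments give $\mathbb Ev(s)^2\ge\alpha^2/2$ and $\mathbb Ev(s)^4\le4\alpha^4$. Then (6) gives $\mathbb Ev_+(s)=\frac12\mathbb E|v(s)|\ge\alpha/(8\sqrt2)$, which proves the claim.

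Take $\theta=16\alpha$. Since $F$ is independent of $v$, (7) and (8) imply, for small $\eta$,
$$32\alpha\,\mathbb E[\operatorname{Gap}(\widehat\pi)\mid F]\ge Hn\alpha^2\left(\frac1{256}-\frac1{1024}\right)-4\eta H^2\ge\frac{Hn\alpha^2}{512}.$$
Finally, $\mathbb P(F)\ge1/2$ and $n\alpha=\min\{1,\sqrt{n/N}\}$. $\square$

## B Proof of Results in Section 5

All norms in this appendix are Euclidean.

### B.1 Proof of Proposition 2

*Proof.* Fix the dataset. Constants and $O(1)$ terms depend only on $P$ and $\phi$.

**Step (I): separating the fallen mass.** For a Markov policy $\pi$, let $T$ be its first step in $b$, with $T=H+1$ if there is none. Put $m_h=d_h^\pi(b)=\mathbb P(T\le h)$. By (2),
$$0\le\operatorname{Gap}(\pi)-\sum_hm_h\le1.\tag{9}$$
Write $y_h=\psi(d_h^\pi)=m_hu_h+e_h$, where
$$u_h=\sum_a\pi_h(a|b)\psi(b,a)\in U,\qquad e_h=\sum_{s\in G,\,a}d_h^\pi(s,a)\psi(s,a).$$

The matrix $P$ is positive, so $\delta_sP^t$ converges geometrically to $\mu$. Since $\psi(\mu)=0$,
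$$K=\sum_{t\ge0}\max_s\|\psi(\delta_sP^t)\|<\infty.$$
Let $k_j(s)=\sum_{a\ne a^1}d_j^\pi(s,a)$ for $s\in G$. An agent falls at most once, so $\sum_j|k_j|\le1$. On $G$,
$$d_h^\pi(\cdot,a^1)=\rho P^{h-1}-\sum_{j\le h}k_jP^{h-j}.$$
Therefore, for every policy,
$$\sum_h\|e_h\|\le2K+\Lambda.\tag{10}$$

**Step (II): first-order optimality.** From now on, unprimed symbols refer to $\widehat\pi$. Put $z_h=\psi(\widehat d_h)$, so that $\|y_h-z_h\|\le2\Lambda$. The occupancy sequences of randomized policies, with or without memory, form a convex set, and each is realized by a Markov policy (Puterman, 1994, Section 5.5). Differentiating (3) along segments of this set shows that $\widehat\pi$ minimizes
$$J(\pi')=\sum_h\langle y_h-z_h,\psi(d_h^{\pi'})\rangle$$
over all such policies. This is the expected total cost for the costs $c_h(x)=\langle y_h-z_h,\psi(x)\rangle$. By (10), every Markov policy $\pi'$ satisfies
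$$J(\pi')=\sum_hm_h'\langle y_h-z_h,u_h'\rangle+O(1).\tag{11}$$

**Proof of (a).** If $m_H=0$, use (9) and $M(0)\ge0$. Otherwise, let $j$ be the first step at which some pair $(s,a)$ with $s\in G$ and $a\ne a^1$ has positive probability. Then $m_h=0$ for $h\le j$.

Modify $\widehat\pi$ so that, when it is about to play $a$ in $s$ at step $j$, it follows the expert from then on. This cannot lower $J$. Dividing the comparison by $d_j^{\widehat\pi}(s,a)$ gives
$$c_j(s,a)+\sum_{h>j}\langle y_h-z_h,u_h\rangle\le\sum_{h\ge j}\langle y_h-z_h,\psi(\delta_sP^{h-j})\rangle\le2\Lambda K.$$
We have $|c_j(s,a)|\le2\Lambda^2$ and
$$\langle y_h-z_h,u_h\rangle\ge\kappa m_h-\Lambda\|e_h\|-\xi_h.$$
By (10), $\kappa\sum_hm_h\le\sum_{h>j}\xi_h+C\le M(0)+C$. Now use (9).

**Proof of (b).** Here $\langle z_h,u\rangle=\xi_h$ for all $u\in U$. Let $u^*$ be the point of least norm in $U$, so that $\langle u^*,u-u^*\rangle\ge0$ on $U$. Put
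$$w_h=\min_{u\in U}\langle y_h-z_h,u\rangle.$$
If $m_h>0$, this minimum is attained at $u_h$, because the action at $b$ does not affect later states. Hence $\langle y_h,u_h-u^*\rangle\le0$, and
$$m_h\|u_h-u^*\|^2\le m_h\langle u_h,u_h-u^*\rangle\le\|e_h\|\,\|u_h-u^*\|.$$
Thus $\|y_h-m_hu^*\|\le2\|e_h\|$, which also holds when $m_h=0$. Since $\min_{u\in U}\langle u^*,u\rangle=\kappa$,
$$|w_h-(\kappa m_h-\xi_h)|\le2\Lambda\|e_h\|.\tag{12}$$

Define $W_j=\sum_{h=j}^H(\kappa m_h-\xi_h)$ for $1\le j\le H+1$, and $W_*=\min_jW_j$. By (10)–(12),
$$J(\widehat\pi)=\sum_hm_h(\kappa m_h-\xi_h)+O(1)=\mathbb E_TW_T+O(1).$$
For $2\le j\le H$, consider the policy that enters $b$ exactly at step $j$ and then plays actions attaining $w_h$. Its cost is $W_j+O(1)$. The expert has cost $W_{H+1}+O(1)$, and $W_1=W_2+O(1)$. Optimality therefore gives $\mathbb E_T[W_T-W_*]\le C_1$ for a constant $C_1>0$.

By Markov's inequality, $T$ belongs to $I=\{j:W_j\le W_*+2C_1\}$ with probability at least $1/2$. Let $j^*=\max I$. Then $m_h\ge1/2$ for $j^*\le h\le H$, and so
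$$W_*+2C_1\ge W_{j^*}\ge-\sum_{h=j^*}^H(\xi_h-\kappa/2)\ge-M(\kappa/2).$$
Evaluating $W_j$ at an index attaining $M(0)$ gives $W_*\le\kappa\sum_hm_h-M(0)$. These two bounds and (9) prove (b).

**Proof of (c).** Expanding the squares and using (10) and $\langle u_h,z_h\rangle\le\xi_h$, we obtain
$$L(\widehat\pi)-\sum_h\|z_h\|^2\ge-2\sum_hm_h\xi_h-C.$$
Let $\pi'$ fall at step 1 with probability $m=\nu/\Lambda^2$ and otherwise follow the expert. At $b$, let it play an action attaining $\xi_h$. Again by (10),
$$L(\pi')-\sum_h\|z_h\|^2\le Hm^2\Lambda^2-2m\sum_h\xi_h+C.$$
Since $L(\widehat\pi)\le L(\pi')$,
$$\sum_hm_h\xi_h\ge m\sum_h\xi_h-\tfrac12Hm^2\Lambda^2-C.$$
Finally,
$$\sum_hm_h(\xi_h-\nu)=\mathbb E_T\sum_{h=T}^H(\xi_h-\nu)\le M(\nu).$$
Subtracting and using (9) proves (c). $\square$

### B.2 Proof of Theorem 6

*Proof.* **Case 1.** Every $\xi_h$ is zero, so Proposition 2(a) applies with $M(0)=0$.

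**Case 2.** Let $s_h^i$ be the state of demonstration $i$ at step $h$, so that $\xi_h=N^{-1}\sum_ig(s_h^i)$. The function $\chi=\sum_{t\ge0}P^tg$ solves $\chi-P\chi=g$. Define $Y_0=Y_1=0$ and
$$Y_n=\frac1N\sum_{i=1}^N\sum_{h=2}^n\bigl(\chi(s_h^i)-P\chi(s_{h-1}^i)\bigr).$$
This martingale has bounded increments, and telescoping gives $|\sum_{h\le n}\xi_h-Y_n|\le2\|\chi\|_\infty$.

By the ergodic theorem, its predictable quadratic variation divided by $n$ converges almost surely to
$$\frac1N\sum_s\mu(s)\operatorname{Var}_{P(\cdot|s)}(\chi)=\frac{\mu(\chi^2)-\mu((P\chi)^2)}N=\frac{\sigma^2}N.$$
Since $P$ is positive, $\sigma=0$ would make $\chi$ constant and $g$ zero. Thus $\sigma>0$.

We use the martingale functional central limit theorem (Brown, 1971): if the increments are bounded and the predictable quadratic variation divided by $n$ tends to $v>0$, then $(Y_{\lfloor tH\rfloor}/\sqrt{vH})_{t\le1}$ converges weakly to standard Brownian motion $\mathcal B$. It gives
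$$\frac{M(0)}{\sqrt H}\ \Longrightarrow\ \frac\sigma{\sqrt N}\max_{t\le1}(\mathcal B_1-\mathcal B_t)\ \overset d=\ \frac\sigma{\sqrt N}|Z|,$$
by time reversal and reflection. Doob's inequality gives $\mathbb EM(0)^2=O(H)$, so the expectations also converge.

For $1\le n\le H$ and $x\ge0$, Azuma's inequality gives
$$\mathbb P(Y_H-Y_{H-n}\ge n\kappa/2+x)\le e^{-c(n\kappa/2+x)^2/n}\le e^{-c'(n+x)}.$$
Summing over $n$ and integrating over $x$ shows that $\mathbb EM(\kappa/2)=O(1)$. Proposition 2(a) and (b) now give $\mathbb E|\kappa\operatorname{Gap}(\widehat\pi)-M(0)|=O(1)$, which proves both limits.

**Case 3.** Write $\bar g_a=N^{-1}\sum_ig_a(S_i)$, and choose $a,a'$ with $g_a\ne g_{a'}$. All these averages are centered, so
$$\tfrac12\mathbb E|\bar g_a-\bar g_{a'}|=\mathbb E\max\{\bar g_a,\bar g_{a'}\}\le\nu_N\le\sum_{a''}\mathbb E|\bar g_{a''}|.$$
The right side is $O(N^{-1/2})$. The difference $\bar g_a-\bar g_{a'}$ has second moment $c/N$ with $c>0$, and fourth moment $O(N^{-2})$. By (6), the left side is $\Omega(N^{-1/2})$. Also, $\nu_N\le\Lambda^2$.

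The tuple $(s_h^1,\ldots,s_h^N)$ is a finite Markov chain with a positive transition matrix and stationary law $\mu^{\otimes N}$. Hence $n^{-1}\sum_{h\le n}\xi_h\to\nu_N$ almost surely. It follows that
$$\frac{M(\nu_N)}H\le\frac2H\max_{n\le H}\Bigl|\sum_{h\le n}(\xi_h-\nu_N)\Bigr|\longrightarrow0.$$
Both limits hold in expectation, by bounded convergence. Proposition 2(a), together with $M(0)\le H\nu_N+M(\nu_N)$, gives the upper bound. Proposition 2(c) with $\nu=\nu_N$ gives the lower bound. $\square$
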